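# A Game of Control with Expert Advice

Claude

*Autonomous unpublished manuscript*

## 1. MAIN RESULT

A learner steers a system and can consult $n$ experts. Trial $t=1,2,\dots$ has three steps.

1. Every expert $i$ announces an action $\gamma_t(i)\in\Gamma$.
2. Having heard them, the learner takes an action $\gamma_t\in\Gamma$.
3. The environment reveals an outcome $\omega_t\in\Omega$.

In Vovk's game [22] the loss at a trial depends on that trial alone. Here actions have lasting consequences. We characterize the loss bounds available to the learner in this setting, and compute the best ones in several cases, including linear-quadratic control of a scalar system with adversarial disturbances.

A *play* is a finite sequence $(\gamma_1,\omega_1,\dots,\gamma_t,\omega_t)$. A *game* is a triple $(\Omega,\Gamma,L)$, where $L$ assigns a real loss to every play. We write $L_t$ for the loss of the learner's play, and $L_t(i)$ for the loss of the play formed by expert $i$'s actions and the same outcomes. Thus each expert is judged on its own trajectory. The advice and outcomes are fixed in advance. The learner may draw his strategy at random, and $L_t$ then denotes his expected loss.

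**Assumption 1.** $\Gamma$ is a compact metric space, and $L$ is continuous in the actions.

**Assumption 2.** There is $r<\infty$ such that $|L(uv)-L(u)-L(v)|\le r$ for all plays $u,v$, where $uv$ is their concatenation.

A pair $(c,a)$ of positive numbers is *attainable* if there is a constant $b$ such that, for every $n$, the learner can ensure
$$L_t\le cL_t(i)+a\ln n+b\qquad\text{for all }t,i. \tag{1}$$
The boundary of the attainable set is the *separation curve*.

A *scenario* is a random sequence $X=(x_1,\omega_1,\dots,x_\tau,\omega_\tau)$ with finitely many possible values. Its length may be random, and the $x_t$ are arbitrary signals. Let $\mathcal F_t$ be generated by $x_1,\omega_1,\dots,x_t$, with entries beyond $\tau$ left blank. We write $E_t$ and $\operatorname{Cov}_t$ for expectation and covariance given $\mathcal F_t$.

Let $\operatorname{Opt}(X)$ be the least expected loss of a player whose action $\gamma_t$ is $\mathcal F_t$-measurable. For a finitely valued $Z$ jointly distributed with $X$, let $\operatorname{Opt}(X|Z)$ be the same quantity for a player who is told $Z$ at the outset. Put
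$$\Delta(c,a):=\sup_{X,Z}\bigl\{\operatorname{Opt}(X)-c\operatorname{Opt}(X|Z)-aI(X;Z)\bigr\},$$
where $I$ is mutual information in nats.

A game is *convex* if $\Gamma$ is a convex subset of a Euclidean space and $L$ is jointly convex in the actions. A randomized strategy can then be replaced by its mean, so our upper bounds for convex games also hold against adaptive environments. Let $\operatorname{Reg}_n$ be the minimax value of $\sup_{t,i}(L_t-L_t(i))$, and put $a^*:=\inf\{a\mid(1,a)\text{ is attainable}\}$.

**Theorem 1.** *Under Assumptions 1 and 2 the following are equivalent:*

*(i) $(c,a)$ is attainable;*

*(ii) $\Delta(c,a)<\infty$;*

*(iii) $\Delta(c,a)\le(1+c)r$;*

*(iv) for any positive weights $p_1,\dots,p_n$ with sum 1, the learner can ensure, for all $t$,*
$$L_t\le-a\ln\sum_i p_ie^{-cL_t(i)/a}+(1+c)r .$$

*If the game is convex, then $a^*\ln n\le\operatorname{Reg}_n\le a^*\ln n+2r$ for every $n\ge2$.*

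So whenever some strategy achieves (1), some strategy achieves the exponential-mixture bound of the Aggregating Algorithm with the same $c$ and $a$.

For linear systems with quadratic costs we can say more. Let $\Omega$ be a bounded set of vectors containing 0, and let $G_0,G_1,\dots$ be matrices with $\sum_j(j+1)\|G_j\|<\infty$. In the *quadratic game*, a play of length $T$ has loss
$$L=\sum_{t=1}^T|\gamma_t-y_t|^2,\qquad y_t:=\sum_{j=0}^{T-t}G_j\omega_{t+j}.$$
Here $\Gamma$ is a closed ball containing all possible targets $y_t$, and $y_t:=0$ beyond the end of the play. Appending a second play changes $y_{T-j}$ by $O(\sum_{l>j}\|G_l\|)$, so Assumption 2 holds. For $0\le\rho<1$ put
$$a_\rho:=\frac1{1-\rho}\max_{0\le m\le1}(1-m^2)(2-\rho+\rho m).$$

**Theorem 2.** *In every quadratic game, $\operatorname{Reg}_n=a^*\ln n$ for all $n\ge2$, and*
$$a^*=2\sup_{X,\xi}\frac{\sum_tE|\operatorname{Cov}_t(\xi,y_t)|^2}{\operatorname{Var}\xi}, \tag{2}$$
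*where $\xi$ ranges over the real functions of $X$ with positive variance.*

*Suppose further that $G_j=CM^j$ with $\|C\|\le1$ and $\|M\|\le\rho$, and that $\Omega=\{|\omega|\le1-\rho\}$. Then $a^*\le a_\rho$. Equality holds if some unit vector $e$ has $Me=\pm\rho e$ and $|Ce|=1$.*

Our third theorem determines how much memory is compatible with bounded regret. Let $\mu>0$ and $k_0,k_1,\dots\ge0$. Consider the games with compact convex $\Gamma$ and
$$L=\sum_t\Bigl(\frac\mu2|\gamma_t|^2+f_t(\omega_1,\dots,\omega_t;\gamma_1,\dots,\gamma_t)\Bigr). \tag{3}$$
For actions in an open convex neighbourhood of $\Gamma$, we require $f_t$ to be jointly convex and $k_j$-Lipschitz in $\gamma_{t-j}$. Assumption 2 is not imposed.

**Theorem 3.** *Put $\kappa:=\sum_{j\ge0}k_j\sqrt{j+1}\in[0,\infty]$. For every $n\ge2$, the supremum of $\operatorname{Reg}_n$ over the games (3) lies between $\frac{\kappa^2}{2\mu}\ln n$ and $\frac{\kappa^2}{\mu}\ln n$.*

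Theorem 1 is proved in Sections 3 and 4, Theorem 2 in Section 5, and Theorem 3 in Section 6. The general strategy comes from an existence argument. Appendix A gives two explicit algorithms, one of which is exactly optimal for scalar systems.

## 2. EXAMPLES

**Example 1 (Discounted Returns; Schapire and Warmuth [19]).** Rewards $w_t\in[-1,1]$ arrive one at a time. The learner predicts the normalized return $(1-\rho)\sum_j\rho^jw_{t+j}$ under square loss. This is Theorem 2 with $C=1$ and $M=\rho$, so
$$\operatorname{Reg}_n=a_\rho\ln n .$$
We have $a_0=2$, the constant of the Brier game rescaled to $[-1,1]$. As $\rho\to1$, $(1-\rho)a_\rho\to32/27$.

**Example 2 (Linear-Quadratic Control).** In this example and the next, $x_t$ denotes the state. Let $x_1=0$ and $x_{t+1}=Ax_t+Bu_t+w_t$, with $(A,B)$ known and stabilizable. The disturbance $w_t$ is revealed after the control $u_t$ is chosen. For positive definite $Q,R$, let $P$ be the positive definite solution of the Riccati equation
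$$P=Q+A^\top PA-F^\top\Sigma F,\qquad\Sigma:=R+B^\top PB,\quad F:=\Sigma^{-1}B^\top PA .$$
The disturbances are arbitrary subject to $w_t^\top Pw_t\le W^2$. The loss, with the usual terminal term, is
$$L=\sum_{t=1}^T(x_t^\top Qx_t+u_t^\top Ru_t)+x_{T+1}^\top Px_{T+1}.$$

Put $v_t:=u_t+Fx_t$. The Riccati equation gives
$$L=\sum_t\bigl(v_t^\top\Sigma v_t+2w_t^\top Px_{t+1}-w_t^\top Pw_t\bigr).$$
Substitute $x_{t+1}=\sum_{s\le t}(A-BF)^{t-s}(Bv_s+w_s)$ and complete the squares. Up to a function of the disturbances alone, $L$ becomes the loss of the quadratic game with
$$\gamma_t=-\Sigma^{1/2}v_t,\qquad\omega_t=P^{1/2}w_t,\qquad G_j=CM^j,$$
$$C=\Sigma^{-1/2}B^\top P^{1/2},\qquad M=P^{-1/2}(A-BF)^\top P^{1/2}.$$
The change of actions is causal and invertible. Projecting actions onto $\Gamma$ never increases the loss, so restricting them to $\Gamma$ leaves $\operatorname{Reg}_n$ unchanged. Also $\rho:=\|M\|<1$, because $(A-BF)^\top P(A-BF)=P-Q-F^\top RF$.

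After rescaling, Theorem 2 shows that the minimax regret against $n$ arbitrary controllers is exactly $a^*\ln n$, where
$$a^*\le\frac{\|C\|^2W^2}{(1-\rho)^2}\,a_\rho ,$$
*with equality for every scalar system*. For instance, $A=B=Q=R=1$ and $|w_t|\le1$ give $a^*\approx6.947$.

Now consider all controllers $u=-F'x$ with $\|F'\|\le b$ and $\|(A-BF')^j\|\le b\theta^j$ for all $j$, where $b$ and $\theta<1$ are fixed. Their states are uniformly bounded. The difference between the states under $F'$ and $F''$ satisfies
$$e_{t+1}=(A-BF')e_t+B(F''-F')x''_t,$$
and so is $O(\|F'-F''\|)$. For a given horizon $T$, use a $1/T$-net of this class as the pool. If $F'$ has $d$ entries, the regret against the whole class is at most $a^*d\ln T+O(1)$, with or without the terminal term.

**Example 3 (Changing Costs).** Keep the same dynamics, but let the environment also choose the cost $h_t(x_t,u_t)$ and reveal it after $u_t$. Suppose the $h_t$ are $\alpha$-strongly convex and uniformly Lipschitz on bounded sets. Restrict $\gamma_t:=u_t+Fx_t$ to a ball.

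With $\mu:=\alpha/(1+\|F\|^2)$, the function $f_t:=h_t(x_t,u_t)-\frac\mu2|\gamma_t|^2$ is convex in the actions, and its const $k_j$ decay geometrically. Theorem 3 gives regret $O(\ln n)$ for all horizons. As above, the regret against linear controllers is $O(d\ln T)$.

**Example 4 (Markov Decision Processes; Even-Dar et al. [10]).** An action is a decision rule on a finite state space. An outcome specifies the transitions and the costs, which lie in $[0,1]$. The loss is the expected total cost from a fixed initial state. If every one-step transition matrix contracts total variation by a factor $\rho<1$, Theorem 1 applies with $r=1/(1-\rho)$.

**Example 5 (Switching Costs; Blum and Burch [5]).** Let $(\Gamma,d)$ be a finite metric space of diameter at most $D>0$, let $\Omega=[0,1]^\Gamma$, and let
$$L=\sum_t\omega_t(\gamma_t)+\sum_{t\ge2}d(\gamma_{t-1},\gamma_t).$$
Assumption 2 holds with $r=D$. In Section 7 we find the whole separation curve of this family.

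**Theorem 4.** *The pair $(c,a)$ is attainable in all these games if and only if*
$$a\ge D+\frac1{1-\beta},\qquad\text{where }\beta:=e^{-c/a}.$$

## 3. STRATEGY FOR THE LEARNER

Only Assumption 1 is used in this section.

**Lemma 1.** *Let $L(1),\dots,L(n)$ be the losses of $n$ deterministic strategies in a scenario $X$. Then*
$$\operatorname{Opt}(X)\le-aE\ln\sum_ip_ie^{-cL(i)/a}+\Delta(c,a).$$

*Proof.* Given $X$, draw $Z$ from the distribution $q_i\propto p_ie^{-cL(i)/a}$. We have
$$-a\ln\sum_ip_ie^{-cL(i)/a}=c\sum_iq_iL(i)+a\operatorname{KL}(q\|p).$$
A player who knows $Z$ can follow strategy $Z$, so $EL(Z)\ge\operatorname{Opt}(X|Z)$. Also $E\operatorname{KL}(q\|p)\ge I(X;Z)$. The claim follows from the definition of $\Delta$. ∎

**Lemma 2.** *If $\Delta(c,a)<\infty$, the learner can ensure, for all $t$,*
$$L_t\le-a\ln\sum_ip_ie^{-cL_t(i)/a}+\Delta(c,a). \tag{4}$$

*Proof.* The deterministic strategies form a product of copies of $\Gamma$, which is compact. The Radon probability measures on this product form a convex, weak* compact set. Each finite history of advice and outcomes imposes, through (4), one continuous affine constraint on that set. By compactness it suffices to satisfy finitely many constraints at once.

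By the minimax theorem it then suffices to satisfy each convex combination of them. Such a combination is a scenario whose signals are the vectors of advice. Following expert $i$ is a strategy in this scenario. Lemma 1 shows that a strategy attaining $\operatorname{Opt}(X)$ satisfies the combined constraint. ∎

In Theorem 1, this gives (ii)⇒(i) and (iii)⇒(iv). The implications (iii)⇒(ii) and (iv)⇒(i) are immediate.

## 4. STRATEGY FOR THE ENVIRONMENT

We use the direct part of Shannon's rate-distortion theorem [8, Chapter 10]. Let $(X,Z)$ take finitely many values, let $\ell$ be a real function of $(x,z)$, and let $X_1,X_2,\dots$ be independent copies of $X$. For every $\varepsilon>0$ and all large $k$, there are $n\le e^{k(I(X;Z)+\varepsilon)}$ words $z(1),\dots,z(n)$ of length $k$ such that
$$E\min_i\sum_{j=1}^k\ell(X_j,z_j(i))\le k\bigl(E\ell(X,Z)+\varepsilon\bigr). \tag{5}$$

**Lemma 3.** *If $\Delta(c,a)>(1+c)r$, then $(c,a)$ is not attainable.*

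*Proof.* Choose $X,Z$ with
$$\delta:=\operatorname{Opt}(X)-c\operatorname{Opt}(X|Z)-aI(X;Z)-(1+c)r>0 .$$
Let $s_z$ be an optimal strategy given $Z=z$, and let $\ell(x,z)$ be its loss on $x$. Take words satisfying (5). The environment plays the outcomes of $X_1,\dots,X_k$ in succession. In episode $j$, expert $i$ follows $s_{z_j(i)}$. By Assumption 2, at the end of the last episode
$$E\min_iL(i)\le k\bigl(\operatorname{Opt}(X|Z)+\varepsilon+r\bigr).$$

The advice in episode $j$ is a function of the part of $X_j$ available at that trial. Therefore, given the earlier episodes and his own randomness, the learner follows some strategy in the scenario $X_j$. Regarded as a separate play, that episode costs him at least $\operatorname{Opt}(X)$ in expectation. By Assumption 2, his total expected loss is at least $k(\operatorname{Opt}(X)-r)$. Hence
$$E\bigl(L-c\min_iL(i)\bigr)-a\ln n\ge k\bigl(\delta-(c+a)\varepsilon\bigr).$$
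For small $\varepsilon$ and large $k$, the right side exceeds any given $b$. Some realization of the environment then violates (1). ∎

This proves (i)⇒(iii). For the last assertion of Theorem 1, the upper bound follows from (iv) by letting $a\downarrow a^*$.

For the lower bound, take $R>\operatorname{Reg}_n$ and a deterministic strategy with regret at most $R$. Place copies of it at the inner nodes of an $n$-ary tree of depth $k$, each using its children as experts. The root has regret at most $kR$ against the $n^k$ leaves. Thus $(1,R/\ln n)$ is attainable with $b=R$, and $a^*\ln n\le R$. Theorem 1 is proved.

## 5. QUADRATIC GAMES

Denote the right side of (2) by $\bar a$. For a random vector $g$ write
$$[g]_t:=E(g|\mathcal F_t,Z)-E_tg .$$

**Lemma 4.** *We have $a^*=\bar a$ and $\operatorname{Reg}_n=\bar a\ln n$.*

*Proof.* Fix a finite set of values of $X$. For a distribution $\pi$ on it, let $H(\pi)$ be its entropy and put $V(\pi):=\sum_tE|E_ty_t|^2$. The best action is $E_ty_t$. Writing $\pi_Z$ for the conditional distribution given $Z$, we get
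$$\operatorname{Opt}(X)-\operatorname{Opt}(X|Z)=EV(\pi_Z)-V(\pi)=\sum_tE|[y_t]_t|^2. \tag{6}$$
With $\Phi:=-aH-V$, it follows that
$$aI(X;Z)-\operatorname{Opt}(X)+\operatorname{Opt}(X|Z)=E\Phi(\pi_Z)-\Phi(\pi). \tag{7}$$

Let $\pi$ have full support, and consider the line $\pi(1+\theta\xi)$, where $E\xi=0$. An atom of $\mathcal F_t$ contributes $|N|^2/S$ to $V$. Here $S$ is its probability and $N$ is the integral of $y_t$ over it, and both are affine in $\theta$. The second derivative of this contribution at $\theta=0$ is
$$\frac2S\Bigl|N'-\frac{NS'}S\Bigr|^2=2S\,|\operatorname{Cov}_t(\xi,y_t)|^2 .$$
Therefore
$$\Phi''=a\operatorname{Var}\xi-2\sum_tE|\operatorname{Cov}_t(\xi,y_t)|^2 .$$

If $a>\bar a$, then $\Phi$ is convex in the interior of the simplex, and by continuity on all of it. By (7), $\Delta(1,a)\le0$. Lemma 2 gives $a^*\le\bar a$ and $\operatorname{Reg}_n\le\bar a\ln n$.

If $0<a<\bar a$, then $\Phi''<0$ for some $\pi,\xi$. Let $Z$ be a fair sign and $\pi_Z:=\pi(1+\theta Z\xi)$, with $\theta>0$ small. Then (7) equals $-\delta$ for some $\delta>0$.

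Pad $X$ to a fixed length with zero outcomes and marked signals, which changes nothing in (7). Concatenate $k$ independent copies of $(X,Z)$, telling the informed player all $k$ values of $Z$. At a trial of the $j$th copy, $[y_t]_t$ is now its value for that copy alone plus a function of the later $Z$'s. This added term is independent of the first and has mean zero.

So (6) is multiplied by at least $k$, while the information is multiplied by exactly $k$. Hence $\Delta(1,a)\ge k\delta$ for all $k$. Theorem 1 gives $a^*\ge\bar a$ and $\operatorname{Reg}_n\ge\bar a\ln n$. ∎

We turn to the second part of Theorem 2. For $0\le u<1$,
$$\frac1{1-u^2}-\frac{\rho}{(1-u)(2-\rho+\rho u)}=\frac{2(1-\rho)}{(1-u^2)(2-\rho+\rho u)}\ge\frac2{a_\rho}. \tag{8}$$
When $\rho>0$, the subtracted term equals $\rho^2/(1-(1-\rho+\rho u)^2)$.

**Lemma 5.** $a^*\le a_\rho$.

*Proof.* Since $\|C\|\le1$, it suffices to bound (2) when $C$ is the identity. Pad the scenario to a fixed length $T$. Then $y_t=\omega_t+My_{t+1}$ and $|y_t|\le1$. Put
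$$m_t:=E_ty_t,\qquad c_t:=\operatorname{Cov}_t(\xi,y_t),\qquad J_t:=\frac{|c_t|^2}{1-|m_t|^2}.$$
Define $m'_t,c'_t,J'_t$ in the same way from $y_t$, but conditioning on $\mathcal F_{t+1}$. If a conditional mean has norm 1, then $y_t$ is conditionally constant and the covariance vanishes. We set $0/0:=0$.

Let $d_t:=E_{t+1}\xi-E_t\xi$. The law of total covariance gives
$$c_t=E_t\bigl(d_t(m'_t-m_t)+c'_t\bigr).$$
By the Cauchy–Schwarz inequality,
$$|c_t|^2\le E_t(d_t^2+J'_t)\;E_t\bigl(|m'_t-m_t|^2+1-|m'_t|^2\bigr).$$
The last factor equals $1-|m_t|^2$. Thus $EJ_t\le Ed_t^2+EJ'_t$. Since $J'_T=0$, summation gives, with $J'_0:=0$,
$$\sum_{t=1}^TE(J_t-J'_{t-1})\le\operatorname{Var}\xi .$$

For $t\ge2$ we have $c'_{t-1}=Mc_t$ and $|m'_{t-1}|\le1-\rho+\rho|m_t|$. So (8), with $u=|m_t|$, gives
$$J_t-J'_{t-1}\ge\frac2{a_\rho}|c_t|^2 .$$
This also holds for $t=1$, and both sides vanish when $|m_t|=1$. Hence $2\sum_tE|c_t|^2\le a_\rho\operatorname{Var}\xi$. ∎

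**Lemma 6.** *If $|e|=|Ce|=1$ and $Me=\pm\rho e$, then $a^*\ge a_\rho$.*

*Proof.* Use outcomes along $e$, multiplied by $(-1)^t$ if the eigenvalue is negative. This reduces the claim to Example 1. Fix $m\in[0,1)$ and put
$$m':=1-\rho+\rho m,\qquad q:=\frac{1+m}{1+m'}<1 .$$

The rewards are $+1$ until the first $-1$, and are $-1$ from then on. Given that no $-1$ has occurred, the probability of $w_t=+1$ is $q$ for $t<T$, is $(1+m)/2$ for $t=T$, and is 1 for $t>T$. Let $\xi$ be the indicator that no $-1$ ever occurs. As the length of the scenario grows, $y_1,\dots,y_T$ converge uniformly to the untruncated returns, so we may compute with those.

Let $t\le T$. The event that no $-1$ precedes trial $t$ has probability $q^{t-1}$. On this event $E_ty_t=m$, by backward induction from $t=T$ using $qm'-(1-q)=m$. Since $\xi=1$ implies $y_t=1$, on the same event
$$\operatorname{Cov}_t(\xi,y_t)=(1-m)E_t\xi=\frac{1-m^2}2\,q^{T-t}.$$
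Also $\operatorname{Var}\xi\le q^{T-1}(1+m)/2$. Formula (2) yields
$$a^*\ge(1-m)^2(1+m)\sum_{t=1}^Tq^{T-t}.$$
Let $T\to\infty$ and use $1-q=(1-\rho)(1-m)/(1+m')$. We obtain
$$a^*\ge\frac{(1-m^2)(2-\rho+\rho m)}{1-\rho},$$
and it remains to maximize over $m$. ∎

## 6. STRONGLY CONVEX GAMES

**Lemma 7.** *If $0<\kappa<\infty$, every game (3) has $\Delta(1,\kappa^2/\mu)\le0$.*

*Proof.* Fix $X,Z$, and let $(\gamma_s)$ attain $\operatorname{Opt}(X)$. This is a convex minimization over finitely many vectors, and $f_t$ contributes one term for each atom of $\mathcal F_{t+1}$.

By the sum rule for subdifferentials, there are $\mathcal F_{t+1}$-measurable subgradients $(g_{s,t})_{s\le t}$ of $f_t$ with the following property. If $g_s:=\sum_{t\ge s}g_{s,t}$, then on $\{\tau\ge s\}$
$$\langle\mu\gamma_s+E_sg_s,\;v-\gamma_s\rangle\ge0\qquad\text{for all }v\in\Gamma. \tag{9}$$
We set $g_{s,t}:=0$ for $t>\tau$. Note that $|g_{s,t}|\le k_{t-s}$.

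Let $(\gamma_s+\delta_s)$ attain $\operatorname{Opt}(X|Z)$, with $\delta_s:=0$ for $s>\tau$. The vector $\delta_s$ is determined by $\mathcal F_s$ and $Z$. Convexity and (9) give
$$\begin{aligned}\operatorname{Opt}(X)-\operatorname{Opt}(X|Z)&\le\sum_sE\Bigl(-\langle\mu\gamma_s+g_s,\delta_s\rangle-\frac\mu2|\delta_s|^2\Bigr)\\&\le\sum_sE\Bigl(-\langle[g_s]_s,\delta_s\rangle-\frac\mu2|\delta_s|^2\Bigr)\le\frac1{2\mu}\sum_sE|[g_s]_s|^2 .\end{aligned}$$

Put $I_s:=I(Z;\omega_s,x_{s+1}\mid\mathcal F_s)$, so that $\sum_sI_s\le I(X;Z)$. Apply Pinsker's inequality on $\mathcal F_{s+j+1}$ to the conditional distributions given $(\mathcal F_s,Z)$ and given $\mathcal F_s$. With the chain rule, this gives
$$E|[g_{s,s+j}]_s|^2\le2k_j^2(I_s+\dots+I_{s+j}).$$
The sum over $s$ is at most $2k_j^2(j+1)I(X;Z)$. Minkowski's inequality, applied to the sum over $j$, now yields
$$\sum_sE|[g_s]_s|^2\le2\kappa^2I(X;Z).\qquad∎$$

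Together with Lemma 2 this proves the upper bound in Theorem 3, the cases $\kappa=0$ and $\kappa=\infty$ being trivial.

For the lower bound fix $J$. Let $\Omega=[-1,1]^{J+1}$, let $\Gamma$ be a large interval, and put
$$f_t:=-\sum_{j=0}^{\min(J,t-1)}k_j\,\omega_{t,j}\,\gamma_{t-j}.$$
Up to a function of the outcomes, $L$ is $\mu/2$ times the loss of the quadratic game with $y_t=\mu^{-1}\sum_{j\le J}k_j\omega_{t+j,j}$.

Take independent fair signs $\epsilon_1,\dots,\epsilon_T$, with $\epsilon_s:=0$ for $s\le0$. Put
$$\omega_{t,j}:=\operatorname{sign}(\epsilon_{t-j}+\dots+\epsilon_t),\qquad\xi:=\epsilon_1+\dots+\epsilon_T .$$
For $t\le T-J$,
$$\operatorname{Cov}_t(\xi,\omega_{t+j,j})=E|\epsilon_t+\dots+\epsilon_{t+j}|\ge\sqrt{(j+1)/2},$$
by Khinchin's inequality with Szarek's constant [21]. Since $\operatorname{Var}\xi=T$, letting $T\to\infty$ in (2) gives
$$\operatorname{Reg}_n\ge\frac1{2\mu}\Bigl(\sum_{j\le J}k_j\sqrt{j+1}\Bigr)^2\ln n .$$
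Letting $J\to\infty$ completes the proof of Theorem 3.

## 7. GAMES WITH SWITCHING COSTS

We prove Theorem 4, starting with sufficiency. Put $\eta:=c/a$, so that $\beta=e^{-\eta}$.

The learner follows a random expert, whose distribution $q$ is proportional to the weights $\beta^{L(i)}$. Each trial charges the experts twice: first for their announced moves, and then for the outcome. When charges $\ell_i$ arrive, the learner keeps his current expert $i$ with probability $\beta^{\ell_i}$. Otherwise he redraws from the updated distribution. This rule maintains the required distribution.

A redraw has probability $x:=\sum_iq_i(1-\beta^{\ell_i})$ and costs at most $D$ in movement. The logarithm of the total weight falls by at least $x$. The learner's other expected cost is

- $\sum_iq_i\beta^{\ell_i}\ell_i\le x/\eta\le x/(1-\beta)$ for a charge due to moves;
- $\sum_iq_i\ell_i\le x/(1-\beta)$ for a charge due to the outcome, since then $\ell_i\in[0,1]$.

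Merging consecutive moves can only reduce their cost. Summing, we get
$$L_t\le\Bigl(D+\frac1{1-\beta}\Bigr)\bigl(\eta L_t(i)+\ln n\bigr),$$
which proves sufficiency.

For necessity, take $N$ points at mutual distance $D$, and put $\lambda:=D/(D+1)$. For small $\varepsilon>0$, let the coordinates of $\omega_t$ be independent Markov chains on $\{0,1\}$, with $\omega_0=0$ and
$$E_t\,\omega_t(k)=\varepsilon+\lambda\omega_{t-1}(k).$$
For any strategy, $s_t:=\omega_t(\gamma_t)$ satisfies $Es_1=\varepsilon$ and
$$Es_t\ge\varepsilon+\lambda Es_{t-1}-\lambda\Pr\{\gamma_t\ne\gamma_{t-1}\}\qquad(t\ge2).$$
Sum over $T$ trials and multiply by $D+1$. This gives $\operatorname{Opt}(X)\ge(D+1)\varepsilon T-D$.

If $(c,a)$ is attainable for every $N$, Theorem 1 gives $\Delta(c,a)\le(1+c)D$ for every $N$. Apply Lemma 1 to the $N$ constant strategies, with equal weights, and let $N\to\infty$. By the law of large numbers,
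$$(D+1)\varepsilon T\le-a\ln E\beta^S+(2+c)D,\qquad S:=\sum_{t\le T}\omega_t(1).$$

Put $\varepsilon:=\nu/T$ and let $T\to\infty$. Then $S$ converges in distribution to a sum of a Poisson$(\nu)$ number of independent run lengths, each equal to $j\ge1$ with probability $(1-\lambda)\lambda^{j-1}$. Hence
$$-\ln E\beta^S\to\nu\,\frac{1-\beta}{1-\lambda\beta}.$$
Dividing by $\nu$ and letting $\nu\to\infty$, we find
$$a\ge\frac{(D+1)(1-\lambda\beta)}{1-\beta}=D+\frac1{1-\beta}.\qquad∎$$

## 8. CONNECTIONS WITH LITERATURE

The separation curve and the lower bound by a large random pool come from Vovk [22]. For convex games with $r=0$, Theorem 1 is a dual description of his curve. His theorem also allows infinite losses and deterministic play in nonconvex games, which we have not treated. The tree argument of Section 4 is due to Watkins (see [23]).

Our tools are borrowed. Bounds on the value of side information by mutual information appear in Barron and Cover [4]. They were used for regret by Russo and Van Roy [18], and combined with minimax duality by Bubeck et al. [6]. Mikkelsen [16] uses repeated episodes to bound the advice complexity of online problems.

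For memoryless games, curvature formulas for the best constant were found by Haussler et al. [13] and van Erven et al. [9]. Lemma 4 applies the latter authors' comparison of Bayes risk with entropy to an entire game tree. This turns the control problem into a martingale inequality, for which Lemmas 5 and 6 find the sharp constant.

Losses with memory were studied by Merhav et al. [15], Anava et al. [3], and Kumar et al. [14], with regret bounds that grow with the horizon. The case of a fixed delay was settled by Weinberger and Ordentlich [24].

In control, Agarwal et al. [1] obtained polylogarithmic regret under stochastic noise. For adversarial disturbances, Foster and Simchowitz [11] obtained $O(\log^3T)$ against linear controllers. The completion of squares in Example 2 is a version of their reduction. Simchowitz [20] obtained polylogarithmic regret for changing strongly convex costs. Examples 2 and 3 reduce these bounds to $O(\log T)$, although our nets, unlike their algorithms, are exponential in the dimension. Nakamura et al. [17] treat finite pools of controllers by reduction to switching costs. We know of no earlier determination of the exact minimax regret in Examples 1 and 2, or of the threshold in Theorem 3.

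The strategy in Section 7 is essentially that of Blum and Burch [5] and Geulen et al. [12]. Our contribution there is its exact optimality. Optimal orders of regret under switching costs are given by Altschuler and Talwar [2], and continuum limits are studied in [25]. As $D\to0$, Theorem 4 gives the limiting curve of Lemmas 6 and 7 in [22].

Theorem 1 does not supply a finite procedure for computing the separation curve. For general multidimensional linear systems, (2) is exact, but our closed form is only an upper bound. Evaluating (2) for those systems remains open.

## APPENDIX A: TWO ALGORITHMS

**Scalar systems.** Consider Example 1, with $\omega_t=(1-\rho)w_t$, and put $a:=a_\rho$. Scalar systems reduce to this example by rescaling and changes of sign.

The algorithm stores an affine function $R_i(y)$ for each expert, initially 0. It is the regret accumulated so far, should the current target turn out to be $y$. At trial $t$:

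1. For $y=\pm1$ compute
$$g(y):=-a\ln\sum_ip_i\exp\frac{R_i(y)-(\gamma_t(i)-y)^2}{a}.$$
2. Let $\gamma_t$ be $(g(-1)-g(1))/4$, truncated to $[-1,1]$.
3. Put $U_i(y):=R_i(y)+(\gamma_t-y)^2-(\gamma_t(i)-y)^2$.
4. On seeing $\omega_t$, put $R_i(y):=U_i(\omega_t+\rho y)$.

Each trial takes $O(n)$ operations.

**Lemma 8.** *This algorithm ensures $L_t\le L_t(i)+a_\rho\ln(1/p_i)$.*

*Proof.* We show by induction that, after step 3,
$$\sum_ip_ie^{U_i(y)/a}\le1\qquad\text{for }y=\pm1. \tag{10}$$
By convexity this extends to $y=\omega_t$, and $U_i(\omega_t)=L_t-L_t(i)$.

Write $R_i=U_i^-\circ\psi$, where the $U_i^-$ satisfy (10) and $\psi(y):=\omega_{t-1}+\rho y$. For $t=1$ take $U_i^-:=0$ and $\omega_0:=0$. Step 2 minimizes $\max_{y=\pm1}((\gamma-y)^2-g(y))$ over $\gamma\in[-1,1]$, and (10) says that this minimum is at most 0. By the minimax theorem it suffices to show that $\operatorname{Var}Y\le Eg(Y)$ for every random sign $Y$.

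Given $Y$, draw $Z$ from the distribution $q_Y$ proportional to the summands in step 1. Draw a sign $S$ with $E(S|Y,Z)=\psi(Y)$, and let $\tilde q_S$ be the distribution of $Z$ given $S$. Then
$$Eg(Y)=E(\gamma_t(Z)-Y)^2-EU_Z^-(S)+aE\operatorname{KL}(q_Y\|p).$$
The induction hypothesis and the Gibbs variational inequality give $EU_Z^-(S)\le aE\operatorname{KL}(\tilde q_S\|p)$. With $m:=E(Y|Z)$, we obtain
$$Eg(Y)-\operatorname{Var}Y\ge aI(Z;Y)-aI(Z;S)-\operatorname{Var}m=E\chi(m)-\chi(Em).$$
Here $\chi(x):=a\phi(x)-a\phi(\psi(x))-x^2$, and $-\phi(x)$ is the entropy of a sign with mean $x$. Since $\phi''(x)=1/(1-x^2)$ and $|\psi(x)|\le1-\rho+\rho|x|$, inequality (8) shows that $\chi$ is convex. ∎

**Geometrically fading memory.** Consider a game (3) whose $k_j$ decay geometrically, as in Example 3. The following delayed variant of the Prod update [7] has regret $O(\ln n)$, though not with the best constant.

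Let $(g_{s,t})_{s\le t}$ be a subgradient of $f_t$ at the learner's actions, with $\mu\gamma_t$ added to $g_{t,t}$. Choose $k>0$ and $\theta\in[1/2,1)$ such that always $|g_{t-j,t}|\le k\theta^{2j}$. Start from $q_1(i):=p_i$ and put
$$\gamma_t:=\sum_iq_t(i)\gamma_t(i),\qquad q_{t+1}(i):=q_t(i)+\eta\sum_{s\le t}q_s(i)\langle g_{s,t},\gamma_s-\gamma_s(i)\rangle .$$

**Lemma 9.** *Let $\eta>0$ satisfy $\eta k\operatorname{diam}\Gamma\le(1-\theta)^2$ and $2\eta k^2\le\mu(1-\theta)^3$. Then $L_T\le L_T(i)+\eta^{-1}\ln(1/p_i)$ for all $T,i$.*

*Proof.* The weights always sum to 1. Fix $i$, drop it from the notation, and put $\delta_s:=\gamma_s-\gamma_s(i)$ and $z_t:=q_{t+1}/q_t-1$. By induction on $t$,
$$0<q_{t-j}/q_t\le\theta^{-j},\qquad|z_t|\le\eta k\sum_j\theta^j|\delta_{t-j}|\le1-\theta .$$
With $\|\cdot\|$ the Euclidean norm over the first $T$ trials, it follows that $\|z\|\le\eta k\|\delta\|/(1-\theta)$.

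Also $|q_{t-j}/q_t-1|\le\theta^{-j}\sum_{l=1}^j|z_{t-l}|$. The Cauchy–Schwarz inequality therefore gives
$$\Bigl|\sum_{t\le T}z_t-\eta\sum_{s\le t\le T}\langle g_{s,t},\delta_s\rangle\Bigr|\le\eta k\sum_jj\theta^j\,\|z\|\,\|\delta\| .$$
Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we conclude that
$$\ln\frac1{p_i}\ge\ln\frac{q_{T+1}}{q_1}\ge\eta\sum_{s\le t\le T}\langle g_{s,t},\delta_s\rangle-\frac{\eta^2k^2}{(1-\theta)^3}\|\delta\|^2\ge\eta\bigl(L_T-L_T(i)\bigr).$$
The last step uses the $\mu$-strong convexity of (3). ∎
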